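\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ceil}[1]{\left\lceil#1\right\rceil}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof for Network Coded Gossip\\ with Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stopping time bound of Haeupler, Cohen, Avin and M\'edard for network coded gossip with correlated sources and side information in oblivious networks. Their argument turns the gossip process into a static network, packs paths in it, and then invokes coding theorems for correlated multicast. We instead bound the ranks of a receiver's coefficient matrix directly, using one rounding step and a union bound. Ordinary random binning then finishes the proof.

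For fixed finite source alphabets, and with the field size and packet losses matched between the protocol and the flooding hypothesis, we recover their bound term for term under their standing assumption that headers are negligible. Without that assumption the bound holds for every packet size once its slack is counted per source symbol.
\end{abstract}

\section{Introduction}
In this paper we revisit how long gossip takes to spread correlated data. There are $k$ correlated messages scattered over a changing network, and nodes forward random linear combinations of whatever they hold. Each node wants to recover all messages with the help of its own side information.

The main result of Haeupler, Cohen, Avin and M\'edard \cite[Theorem~4]{HCAM} says that a node needs essentially the time to flood one message, plus a time proportional to the entropy it lacks. Their proof is a reduction to the theory of static networks. We show that neither the reduction nor that theory is needed.

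\subsection{Related Work}
{\em Coding for Correlated Sources:}\ Slepian and Wolf \cite{SW} found the rates at which correlated sources can be compressed separately, and Cover \cite{Cover} gave the random binning proof. Ho et al.\ \cite{Ho} extended the result to multicast over networks, and Bakshi and Effros \cite{BE} treated side information. Butt, Caire and M\"uller \cite{BCM} compared conditional entropies with ranks of cut matrices, for a special source model in linear deterministic networks.

\vspace{0.1cm}
{\em Algebraic Gossip:}\ The protocol goes back to Deb, M\'edard and Choute \cite{DMC}. Haeupler \cite{H} analyzed it by following one dual vector at a time. In \cite{HCAM} this method is applied directly to one source, and to two sources without side information. The general case is handled in four steps:
\begin{enumerate}
\item identify gossip with coding on a static hypergraph \cite{HKM};
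\item extract disjoint paths from auxiliary runs of the protocol;
\item combine these paths into a fractional flow;
\item apply the coding theorems of \cite{Ho,BE} as black boxes.
\end{enumerate}
This is the only earlier proof we know. We have seen only the abstract of the journal version \cite{CHAM}, so our comparisons refer to \cite{HCAM}.

\subsection{Our Contributions}
We prove the general case without hypergraphs, paths, cuts or network coding theorems. Beyond linear algebra we use only the union bound, Chebyshev's inequality and basic properties of entropy.

The proof consists of three lemmas, all proved here. Lemma~\ref{lem:flood} is Haeupler's projection argument. Lemma~\ref{lem:bin} is Cover's binning argument, with a threshold decoder as in \cite[Ch.~7]{Han}. Our contribution is Lemma~\ref{lem:rank}, which joins the two by certifying all $2^k-1$ Slepian--Wolf constraints with only $k$ sets of matrix columns. Its rounding device is Madow's systematic sampling \cite{Madow}. As in \cite[Lemma~5]{HCAM}, a union bound over $k$ events accounts for the $\log k$ term.

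\section{Network and Information Model}\label{sec:model}
We recall the setting of \cite{HCAM}. Logarithms are binary, $[k]=\{1,\dots,k\}$, and $\bar S=[k]\setminus S$.

\subsubsection{Network and Communication}
A fixed set of nodes communicates in synchronous rounds. In round $t$, packets with $s$ bits of payload travel along a random set $E_t$ of directed edges. Nodes store everything they receive. For real $t$, ``after $t$ rounds'' means after $\lfloor t\rfloor$ rounds.

\subsubsection{Sources and Side Information}
The sources $X_1,\dots,X_k$ take values in finite alphabets $\mathcal X_1,\dots,\mathcal X_k$, and we put $N=\prod_i|\mathcal X_i|$. Node $v$ has discrete side information $Y_v$. Taking $l$ independent samples from the known joint distribution gives messages $x=(x_1,\dots,x_k)$ and vectors $y_v$. Every $x_i$ starts at one or more nodes.

\begin{definition}
A vector $(c_1,\dots,c_k)$ is \emph{sufficient} for $v$ if for all $S\subseteq[k]$,
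\[
\sum_{i\in S}c_i\ \ge\ H_S:=H(X_S\mid X_{\bar S},Y_v).
\]
\end{definition}

\subsubsection{The Coding Scheme}
Fix a field $\F_q$ and a slack $\delta>0$. A block consists of $m=s/\log q$ field symbols. Message $i$ is randomly binned at rate $H(X_i)+\delta$, rounded up to a whole number of blocks,
\[
h_i=\Ceil{\tfrac ls\,(H(X_i)+\delta)}.
\]
That is, the holders of $x_i$ compute $f_i(x_i)$, where the $f_i:\mathcal X_i^l\to\F_q^{h_i\times m}$ are independent uniformly random functions. Let $h=\sum_i h_i$, and let $f(x)$ be the $h\times m$ matrix whose rows are all these blocks.

A packet is a uniformly random linear combination of the blocks and packets held by its sender. It consists of a header $a\in\F_q^h$ and the payload $af(x)$. A standing assumption in \cite[Section~II]{HCAM} is that \emph{headers are negligible}, meaning that $m/h$ is sufficiently large.

At any time, a node $v$ thus holds $y_v$, a \emph{coefficient matrix} $A$ with $h$ columns, and the product $Af(x)$. The rows of $A$ are the headers it has received and the unit vectors of its initial blocks. We write $A_S$ for the submatrix formed by the columns of the sources in $S$.

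\section{Oblivious Network Models}\label{sec:oblivious}
A network model is \emph{oblivious} if the sequence $E_1,E_2,\dots$ is independent of the data and of the random choices of the coding scheme. In particular, $A$ is then independent of $(x,y_v,f)$.

In the \emph{flooding process} from $w$, only $w$ is informed at first. Each packet is lost independently with probability $1/q$. A packet that is not lost informs its recipients if its sender was informed before the round. Let $\tau_w$ be the number of rounds until all nodes are informed.

When every active edge carries its own random combination, this is the process of \cite[Definition~3]{HCAM}. We also allow one packet to go to several recipients, who then lose it together, as in \cite[Theorem~4.3]{H}.

\begin{definition}\label{def:flood}
The model \emph{floods in time $T$ with throughput $\alpha$} if, for some prime power $q$, all nodes $w$ and all $u>0$,
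\[
P[\tau_w\ge T+u]<q^{-\alpha u}.
\]
\end{definition}

From now on we fix such a model. As in the proofs of \cite{HCAM}, the protocol uses this same $q$. The following lemma is all we need to know about the network.

\begin{lemma}[Haeupler \cite{H}]\label{lem:flood}
Let $A$ be the coefficient matrix of a node after $T+u$ rounds, where $u>0$. Every fixed nonzero $\mu\in\F_q^h$ satisfies $P[A\mu=0]\le q^{-\alpha u}$.
\end{lemma}
\begin{proof}
Say that a node \emph{knows} $\mu$ if some row of its coefficient matrix is not orthogonal to $\mu$. Some node $w$ knows $\mu$ at the start, since it holds a block at which $\mu$ is nonzero.

Condition on the edge sets. If the sender of a packet knows $\mu$, then given all previously generated packets, the inner product of the header with $\mu$ is uniform in $\F_q$. Call the packet lost if this product is zero. Call any other packet lost according to a fresh coin of bias $1/q$. These losses are independent and have probability $1/q$, so they define a flooding process from $w$. By induction on the rounds, every informed node knows $\mu$. Hence $A\mu=0$ implies $\tau_w>T+u$.
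\end{proof}

\section{A Direct Proof of the General Stopping Time}\label{sec:proof}
In this section we prove the following theorem. Part (a) is Theorem~4 of \cite{HCAM}, with its standing assumption on headers made explicit. Part (b) drops that assumption and counts the slack per source symbol, as Theorems~2 and~3 of \cite{HCAM} do.

\begin{theorem}\label{thm:main}
For all $\delta>0$ and $0<\eps<1$ there is a constant $K=K(k,N,\delta,\eps)$ such that the following holds for every $l\ge(K/\delta)^2$. Take any oblivious model that floods in time $T$ with throughput $\alpha$, any joint distribution, any packet size $s$, any node $v$, and any $(c_1,\dots,c_k)$ sufficient for $v$. Then $v$ decodes $x_1,\dots,x_k$ with probability at least $1-\eps$ after
\begin{equation}\label{eq:time}
T+\frac1\alpha\Bigl(\Bigl\lceil\frac ls\sum_i c_i+\eta\Bigr\rceil+\log k+\log\eps^{-1}+\delta\Bigr)
\end{equation}
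rounds, for every $\eta\ge K\sqrt l/s$. In particular, one may take
\begin{itemize}
\item[(a)] $\eta=\delta$ if headers are negligible, namely $m/h\ge K^2/\delta^3$;
\item[(b)] $\eta=\delta l/s$ for every packet size.
\end{itemize}
\end{theorem}

The idea is that a wrong guess for the messages in $S$ satisfies the equations held by $v$ with probability exactly $2^{-s\rank A_S}$. So we only need lower bounds on these ranks. A union bound over all $S$ would put $k$ in place of $\log k$ in \eqref{eq:time}, and so would rounding each source's rate up to whole packets. We therefore round the rates together.

\begin{lemma}\label{lem:rank}
Let $A$ be as in Lemma~\ref{lem:flood}. Fix reals $0<r_i\le h_i$ and put $R=\sum_i r_i$. With probability at least $1-kq^{\Ceil R-\alpha u}$,
\[
\rank A_S\ge\sum_{i\in S}r_i\qquad\text{for all }S\subseteq[k].
\]
\end{lemma}
\begin{proof}
Cut $[0,R)$ into consecutive intervals $[a_i,a_i+r_i)$, $i\in[k]$. Let $n_i(\theta)$ be the number of points of the grid $\theta+\mathbb Z$ in the $i$th interval. Then
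\[
n_i(\theta)\le h_i,\quad\ \sum_i n_i(\theta)\le\Ceil R,\quad\ \int_0^1 n_i(\theta)\,d\theta=r_i .
\]
For $j\in[k]$, let $J_j$ consist of the first $n_i(a_j)$ column positions of each source $i$. At most $kq^{\Ceil R}$ nonzero vectors $\mu$ are supported on one of $J_1,\dots,J_k$. By Lemma~\ref{lem:flood}, with the stated probability none of them has $A\mu=0$. In that case each $J_j$ indexes linearly independent columns of $A$.

Now take any $S$. By averaging, some $\theta$ has $\sum_{i\in S}n_i(\theta)\ge\sum_{i\in S}r_i$. Slide this grid to the left, possibly by zero, until it first contains a left endpoint $a_j$. No point has left its interval, so $n_i(a_j)\ge n_i(\theta)$ for all $i$. Thus at least $\sum_{i\in S}r_i$ of the independent columns in $J_j$ belong to $A_S$.
\end{proof}

\begin{lemma}\label{lem:bin}
Let $\Delta>0$, and let $A$ be a fixed matrix with $s\rank A_S\ge lH_S+2\Delta$ for all nonempty $S\subseteq[k]$. Then $x$ can be decoded from $y=y_v$ and $Af(x)$ with error probability at most $2^k(2Nl/\Delta^2+2^{-\Delta})$.
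\end{lemma}
\begin{proof}
Call a tuple $z=(z_1,\dots,z_k)$ with $p(z,y)>0$ \emph{typical} if $p(z_S\mid z_{\bar S},y)\ge2^{-lH_S-\Delta}$ for all nonempty $S$. The decoder looks for a unique typical $z$ with $Af(z)=Af(x)$.

The variable $-\log p(x_S\mid x_{\bar S},y)$ is a sum of $l$ independent terms of mean $H_S$. Each has second moment at most $2N$, because $p(\log p)^2\le2$ on $(0,1]$. By Chebyshev's inequality, $x$ is atypical with probability at most $2^k\cdot2Nl/\Delta^2$.

Next fix $x$, $y$ and $S\ne\emptyset$, and consider the typical $z$ with $\{i:z_i\ne x_i\}=S$. There are at most $2^{lH_S+\Delta}$ of them, since their probabilities $p(z_S\mid x_{\bar S},y)$ sum to at most one. For each, $f(z)-f(x)$ is uniform on the rows of the sources in $S$ and zero elsewhere. Its $m$ columns are independent, so
\[
P[Af(z)=Af(x)]=q^{-m\rank A_S}\le2^{-lH_S-2\Delta}.
\]
Summing over these $z$ and over $S$ gives at most $2^k2^{-\Delta}$.
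\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $C>0$ so large that
\[
2^k(2N/C^2+2^{-C})\le\eps(1-2^{-\delta}),
\]
and put $K=2kC$ and $\Delta=C\sqrt l$. The bound on $l$ gives $2k\Delta=K\sqrt l\le\delta l$. Set
\[
r_i=\frac{l\,H(X_i\mid X_1,\dots,X_{i-1},Y_v)+2\Delta}{s}.
\]
Conditioning does not increase entropy, so $r_i\le h_i$. Together with the chain rule, the same fact gives $s\sum_{i\in S}r_i\ge lH_S+2\Delta$ for nonempty $S$. Moreover,
\[
R=\frac{lH_{[k]}+K\sqrt l}{s}\le\frac ls\sum_i c_i+\eta .
\]
At time \eqref{eq:time}, the conclusion of Lemma~\ref{lem:rank} therefore fails with probability at most $kq^{-\log(k/\eps)-\delta}\le\eps2^{-\delta}$. Since $A$ is independent of $(x,y_v,f)$, we may condition on any $A$ for which the conclusion holds. Lemma~\ref{lem:bin} then bounds the decoding error by $\eps(1-2^{-\delta})$. The total is at most $\eps$.

For (a), note that $s\ge m\ge K^2h/\delta^3$ and $h\ge\delta l/s$. These give $s^2\ge K^2l/\delta^2$, that is, $K\sqrt l/s\le\delta$. Part (b) follows from $K\sqrt l\le\delta l$.
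\end{proof}

\section{The Role of the Assumptions}
The proof is complete. This section shows why we spelled out three points that the statement of \cite[Theorem~4]{HCAM} leaves implicit: the bound is false without them.

\vspace{0.1cm}
{\em Headers and Alphabets:}\ Let two nodes exchange a packet in every round, so that we may take $q=2$, $T=3$ and $\alpha=1$. Use one source, no side information, $\delta=1$ and $\eps=1/8$. Let $X$ be $0$ with probability $1/2$, and otherwise uniform on $2^{2b}$ other letters. Put $c_1=H(X)=b+1$.

With probability at least $1/4$, more than half of the samples are nonzero, and then $p(x)\le2^{-lc_1-b}$. By time \eqref{eq:time} with $\eta=\delta$, at most $lc_1+9s$ payload bits have arrived. For fixed bins and headers, any decoder is thus correct on at most $2^{lc_1+9s}$ messages. Its error probability is at least $1/4-2^{9s-b}$.

For $s=1$ and $b=13$ this exceeds $\eps$ for every $l$, so (a) needs the assumption on headers. Next fix $l$, and let $b\to\infty$ with $s=\lceil b^{2/3}\rceil$. Then $m/h\to\infty$, yet the error still exceeds $\eps$. So the constants must depend on the source alphabets.

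\vspace{0.1cm}
{\em Shared Packets:}\ One cannot send a single packet to several recipients while computing $\alpha$ from independent losses on the edges. Take four nodes with all edges always active. With independent edge losses, an unfinished flood stalls in a round with probability at most $q^{-3}$. It is therefore unfinished after $t$ rounds with probability at most $2^tq^{-3(t-2)}\le q^{6-2t}$, which gives $\alpha=2$ with constant $T$. But a source that emits one packet per round cannot deliver two blocks per round. Matching the losses to the packets, as in Section~\ref{sec:oblivious}, is thus already necessary for \cite[Theorem~1]{HCAM}.

\end{document}
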